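\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\cC{\mathcal{C}}
\newcommand\lfdr{\textnormal{lfdr}}
\newcommand\Var{\textnormal{Var}}
\newcommand\sd{\textnormal{sd}}
\newcommand\dto{\stackrel{d}{\to}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{How stable is the last discovery?\\ A sharp uncertainty principle for the support line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

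\begin{abstract}
In the two-groups model with a uniform null and a non-increasing alternative density, the support line procedure at level $\ell$ makes the largest local false discovery rate (lfdr) among its rejections equal to $\pi_0\ell$ on average. We ask how much more can be guaranteed about this realized lfdr $L$ and the rejection threshold $\tau$. For fixed $\ell\in(0,1)$, and any sequence of such models along which the variances of $\tau$ and $L/(\pi_0\ell)$ vanish as the number of hypotheses $m$ grows, we prove that
\[
\liminf_{m\to\infty}\ \frac m\ell\,\sd(\tau)\,\Var\Big(\frac{L}{\pi_0\ell}\Big)\ \ge\ 4\,\Var(Z)^{3/2}\approx 0.541,
\]
where $Z$ has Chernoff's distribution. No smoothness is assumed. The known cube-root asymptotics attain the bound, and every sequence that attains it has Chernoff limits. The proof rests on a finite-sample inequality of Minkowski type, which also yields an extremal characterization of Chernoff's distribution. A finite-sample bound with about half the constant holds for every threshold procedure that is exact under all alternatives. Finally, if the alternative may vary with $m$, every distribution on $[0,1]$ with mean $\pi_0\ell$ is a limit law of $L$.
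\end{abstract}

\section{Introduction}

An analyst who follows up a list of discoveries would like two things from the rule that ends the list. The last discovery should be about as credible as was intended, and a replication of the study should end the list in about the same place. These wishes pull against each other. If credibility falls off quickly as the $p$-value grows, the right cutoff is easy to locate, but missing it slightly changes the quality of the last discovery a great deal. If credibility falls off slowly, the quality is predictable and the cutoff is not. This paper determines the best possible compromise for the support line procedure.

We work in the two-groups model of \citet{efron2001}. Each of $m$ hypotheses is independently null with probability $\pi_0\in(0,1]$, and its $p$-value is uniform if it is null and has density $f_1$ otherwise. Thus $p_1,\dots,p_m$ are iid with density $f=\pi_0+(1-\pi_0)f_1$ and cdf $F$, and a hypothesis with $p$-value $t$ is null with posterior probability $\lfdr(t)=\pi_0/f(t)$. We call the model \emph{monotone} if $f_1$ is non-increasing.

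Fix $\ell\in(0,1)$ throughout. The \emph{support line} (SL) procedure of \citet{soloff2024} rejects the $R$ smallest $p$-values, where
\[
R=\argmin_{k=0,\dots,m}\ \Big\{p_{(k)}-\frac{\ell k}{m}\Big\},\qquad p_{(0)}=0 .
\]
We write
\begin{equation}\label{eq-def}
\tau=p_{(R)},\qquad L=\lfdr(\tau)\,1\{R>0\},\qquad Y=\frac{L}{\pi_0\ell}-1
\end{equation}
for its threshold, its \emph{realized lfdr}, and the relative error of the realized lfdr. In a monotone model, $L$ is the largest lfdr of any rejection. Theorem~1 of \citet{soloff2024} states that for every $m$, $\pi_0$ and $f_1$,
\begin{equation}\label{eq-exact}
\E L=\pi_0\ell,\qquad\text{that is,}\qquad \E Y=0 .
\end{equation}
Later work has carried this guarantee to fixed hypotheses \citep{xiang2026}, developed further adaptive versions \citep{mostow2026}, and found its exact worst case under positive dependence \citep{li2027}. Our subject is the fluctuation around the mean, which \citet{mostow2026} examine by simulation.

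\subsection{A constant hidden in the cube-root asymptotics}

Let $W$ be a standard two-sided Brownian motion, and let $Z=\argmax_u\{W(u)-u^2\}$. The law of $Z$ is Chernoff's distribution \citep{chernoff1964}, with $\Var(Z)\approx0.2636$ \citep{groeneboom2001}. Call a monotone model \emph{regular} if $f(t_\ell)=1/\ell$ at a unique $t_\ell\in(0,1)$, near which $f$ is continuously differentiable with $f'(t_\ell)<0$. For a fixed regular model, Theorem~5 of \citet{soloff2024} gives Chernoff limits for $\tau$ and $Y$, together with
\begin{equation}\label{eq-regular}
\begin{aligned}
m^{2/3}\,\Var(\tau)&\to\big(\ell f'(t_\ell)^2/4\big)^{-2/3}\Var(Z),\\
m^{2/3}\,\Var(Y)&\to\big(4\ell^2|f'(t_\ell)|\big)^{2/3}\Var(Z).
\end{aligned}
\end{equation}
(They use $\lfdr(\tau)$ in place of $L$. The two differ only when $R=0$, which is exponentially unlikely in a regular model.) The slope $f'(t_\ell)$ can be eliminated between these limits:
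\begin{equation}\label{eq-product}
U_m\coloneqq\frac m\ell\,\sd(\tau)\,\Var(Y)\ \to\ \kappa\coloneqq4\,\Var(Z)^{3/2}\approx0.541 .
\end{equation}
Since the density near the threshold is about $1/\ell$, the factor $(m/\ell)\,\sd(\tau)$ measures the spread of the cutoff in numbers of hypotheses.

Regular models are a small part of the monotone class. Near the target level the lfdr curve could have a kink, a plateau, a cusp or a staircase of small jumps, and these features could change with $m$. Either rate in \eqref{eq-regular} can then be faster, and the limit laws change. We show that no such shape improves on \eqref{eq-product}. As long as $\Var(\tau)$ and $\Var(Y)$ tend to zero, $\kappa$ is the smallest possible limit of $U_m$, and it is reached only with Chernoff limits. Chernoff's distribution thus plays the role here that the Gaussian plays in Heisenberg's inequality.

\subsection{Shape constraints and convex geometry}

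Limit theory for monotone estimators at irregular points goes back to \citet{wright1981}. \citet{mallick2023} show for isotonic regression that, along triangular arrays, the parabola can be replaced by a general convex drift. These results describe the limit for a given shape, whereas we optimize over shapes and prescribe the limit. The nearest precedent that we know for our lower bound is due to \citet{cai2023}. They prove an uncertainty principle between estimating the minimizer and the minimum of a convex function in white noise, without an optimal constant or extremal case.

Our method is borrowed from convex geometry. There, translation invariance of volume forces the surface area measure to be centered, and the Brunn--Minkowski inequality leads to the isoperimetric inequality. Minkowski's variational argument shows that every non-degenerate centered measure occurs \citep{schneider2014}. \citet{cordero2015} develop a parallel theory for convex functions. We follow this plan with volume replaced by the expected maximum of a noise process minus a convex function, and \eqref{eq-exact} becomes the centering condition. Differentiating such expected maxima under shifts and scalings is a technique of \citet{pimentel2014}. The concavity we need comes from two ideas in optimization: maximization preserves supermodularity \citep{topkis1978}, and a supermodular function that is linear along the diagonal is concave, as in the theory of L-convexity \citep{murota2003}.

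\subsection{Outline and contributions}

Section~\ref{sec-finite} proves a finite-sample inequality that contains \eqref{eq-exact} for monotone models. Section~\ref{sec-lower} derives the extremal property of Chernoff's distribution (Theorem~\ref{thm-brownian}) and our main result, the sharp lower bound for SL (Theorem~\ref{thm-main}). It also gives a weaker bound for all threshold procedures satisfying \eqref{eq-exact}. Section~\ref{sec-examples} constructs sequences of monotone models in which $L$ has any prescribed limit law with the right mean (Theorem~\ref{thm-any}). Section~\ref{sec-discussion} concludes.

\section{A finite-sample inequality}\label{sec-finite}

\subsection{The support line on a circle}\label{sec-circle}

We first rewrite SL so that the noise is stationary and the model enters only through a convex function. Rotating the sample in this way is a classical device for ballot problems \citep{takacs1967}. The variables $F(p_i)$ are iid uniform. Define the periodic point set
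\[
\Pi=\{mF(p_i)+mj:\ 1\le i\le m,\ j\in\mathbb Z\}.
\]
Let $N$ be its right-continuous counting function with $N(0)=0$, and put $\xi_m(u)=N(u)-u$. This process has period $m$, mean zero, stationary increments and upper semicontinuous paths. Below, $\xi$ denotes either $\xi_m$ or $W$.

Let $\cC$ be the class of lower semicontinuous convex functions $D:\R\to(-\infty,\infty]$ with $D(0)<\infty$ and $D(u)\to\infty$ as $|u|\to\infty$. Each satisfies $D(u)\ge\eps|u|-K$ for some $\eps,K>0$. Define
\[
\Phi(D)=\E\sup_{u\in\R}\{\xi(u)-D(u)\},\qquad D^*(y)=\sup_{u\in\R}\{yu-D(u)\}\ \ge\ -D(0).
\]
Call $C\in\cC$ \emph{admissible} if it is finite everywhere and, when $\xi=\xi_m$, has slopes at least $-1$ and is not constant on any interval of length $m$. Let $T(C)$ be the smallest maximizer of $\xi-C$. The following routine facts are proved in the Appendix.

\begin{lemma}\label{lem-basic}
\begin{enumerate}[(i)]
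\item There is a universal constant $K_0$ such that, for $0<\eps\le1$ and $x\ge1$, the variable $S_\eps=\sup_u\{|\xi(u)|-\eps|u|\}$ satisfies $\P\{S_\eps>x/\eps\}\le K_0/x^2$ and $\E S_\eps\le K_0/\eps$. In particular, $\Phi$ is finite on $\cC$.
\item If $C$ is admissible, then $T(C)$ has no atoms, so $C$ is almost surely differentiable at $T(C)$.
\item If admissible functions $C_j$ converge pointwise to an admissible $C$, then $T(C_j)\to T(C)$ almost surely and $\Phi(C_j)\to\Phi(C)$.
\end{enumerate}
\end{lemma}

In a monotone model, $Q=F^{-1}$ is convex with slopes in $[0,1/\pi_0]$. Extend it to $\R$ with slope $0$ to the left of $0$ and slope $1/\pi_0$ to the right of $1$, and set
\[
A_m(u)=\frac m\ell\,Q(u/m)-u .
\]
This function is admissible, since $A_m(m)>A_m(0)=0$ and its slope is $-1$ on $(-\infty,0)$. At the point $mF(p_{(k)})$, the objective $\xi_m-A_m$ equals $k-mp_{(k)}/\ell$. Its maximum over $u\le0$ is $0$, first reached at the last negative point of $\Pi$. For $u\ge0$ it is smaller at $u+m$ than at $u$, because $A_m(u+m)-A_m(u)\ge A_m(m)>0$. Hence $T=T(A_m)$ equals $mF(\tau)$ if $R>0$ and is negative if $R=0$. In both cases, almost surely,
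\begin{equation}\label{eq-dictionary}
\frac m\ell\,\tau=T+A_m(T),\qquad Y=A_m'(T).
\end{equation}

\subsection{Main inequality}

\begin{theorem}\label{thm-minkowski}
Let $\xi$ be $\xi_m$ or $W$, let $C$ be admissible, and put $X=C'(T(C))$. Then
\begin{equation}\label{eq-minkowski}
\Phi(D)+\E\,C^*(X)\ \le\ \Phi(C)+\E\,D^*(X)\qquad\text{for all }D\in\cC .
\end{equation}
\end{theorem}

In words, $C$ maximizes the functional $\Phi(D)-\E D^*(X)$, which depends on $C$ only through the law of $X$. The heart of the proof is the case of polygons. Fix nonzero slopes $y_0<\dots<y_k$ with $y_0<0<y_k$, and with $y_0\ge-1$ if $\xi=\xi_m$. Put $\Delta_i=y_i-y_{i-1}$. For knots $t\in\R^k$, in any order, define the admissible function
\begin{equation}\label{eq-polygon}
P_t(u)=y_0u+\sum_{i=1}^k\Delta_i\,(u-t_i)_+ .
\end{equation}

\begin{lemma}\label{lem-concave}
The function $\varphi(t)=\Phi(P_t)$ is concave on $\R^k$ and satisfies $\varphi(t+s\mathbf 1)=\varphi(t)-y_0s$ for $s\in\R$. Its derivative at $t$ in the direction $v$ is $\sum_i\Delta_iv_i\,\P\{T(P_t)>t_i\}$.
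\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-minkowski}]
We may assume $\E D^*(X)<\infty$. The set $I=\{C^*<\infty\}$ is an interval with $0$ in its interior, and it lies in $[-1,\infty)$ if $\xi=\xi_m$. Let $D_n=\max\{D,C-n\}\in\cC$, so that $D_n^*\le\min\{D^*,C^*+n\}$. Both $C^*$ and $D_n^*$ are finite on $I$. Being lower semicontinuous convex functions of one variable, they are continuous on $I$.

Choose a set of slopes $S=\{y_0,\dots,y_k\}\subset I$ as above. For a convex function $h$ on $I$, the knots $t_i(h)=\{h(y_i)-h(y_{i-1})\}/\Delta_i$ are non-decreasing, and so
\[
h_S(u)\coloneqq\max_{y\in S}\{yu-h(y)\}=P_{t(h)}(u)-h(y_0).
\]
Take $h=C^*$ and $g=D_n^*$, and let $X_S$ be the slope of $h_S$ at $T(h_S)$. Almost surely, $T(h_S)>t_i(h)$ exactly when $X_S\ge y_i$. A concave function lies below its tangent, so Lemma~\ref{lem-concave} gives
\begin{align*}
\Phi(g_S)-\Phi(h_S)&\le(g-h)(y_0)+\sum_{i=1}^k\Delta_i\{t_i(g)-t_i(h)\}\,\P\{X_S\ge y_i\}\\
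&=\E\,(g-h)(X_S).
\end{align*}
Also $g_S\le D_n$, so $\Phi(D_n)\le\Phi(g_S)$.

Now let $S$ increase to a dense subset of $I\setminus\{0\}$. Then $h_S\uparrow C$. By Lemma~\ref{lem-basic}, $\Phi(h_S)\to\Phi(C)$, and $T(h_S)$ converges almost surely to $T(C)$, where $C$ is differentiable. Hence $X_S\to X$. Since $g-h\le n$ on $I$, Fatou's lemma yields
\[
\Phi(D_n)-\Phi(C)\le\E\,(D_n^*-C^*)(X)\le\E\,(D^*-C^*)(X).
\]
Finally $D_n\downarrow D$, so $\Phi(D_n)\uparrow\Phi(D)$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-concave}]
Let $M(t)=\sup_u\{\xi(u)-P_t(u)\}$, which is Lipschitz in $t$ with a deterministic constant. Convexity of $x\mapsto x_+$ gives
\[
P_{t\wedge t'}(u\wedge u')+P_{t\vee t'}(u\vee u')\le P_t(u)+P_{t'}(u')
\]
for all $t,t',u,u'$. Since $\xi(u\wedge u')+\xi(u\vee u')=\xi(u)+\xi(u')$, it follows that $M(t\wedge t')+M(t\vee t')\ge M(t)+M(t')$. Thus $\varphi$ is supermodular. Next, $P_{t+s\mathbf 1}(u)=P_t(u-s)+y_0s$. As $\xi$ has mean zero and stationary increments, we obtain $\varphi(t+s\mathbf 1)=\varphi(t)-y_0s$.

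Both properties survive convolution with a smooth, compactly supported density. The Hessian $H$ of the smoothed function therefore has nonnegative off-diagonal entries and zero row sums, so
\[
v^\top Hv=-\sum_{i<j}H_{ij}(v_i-v_j)^2\le0 .
\]
Hence $\varphi$ is a limit of concave functions, and is concave.

For the derivative, let $t'=t+\eps v$. By optimality,
\[
(P_t-P_{t'})(T(P_t))\le M(t')-M(t)\le(P_t-P_{t'})(T(P_{t'})).
\]
Along any sequence $\eps\downarrow0$, Lemma~\ref{lem-basic} shows that $T(P_{t'})\to T(P_t)\notin\{t_1,\dots,t_k\}$ almost surely. Both bounds then eventually equal $\eps\sum_i\Delta_iv_i1\{T(P_t)>t_i\}$, and dominated convergence finishes the proof.
\end{proof}

\begin{remark}[Recovering exact control]
Take $C=A_m$ and $D=A_m(\cdot-s)$. Then $\Phi(D)=\Phi(C)$ and $D^*(y)=C^*(y)+sy$, so \eqref{eq-minkowski} says that $s\,\E Y\ge0$ for every $s$. This is \eqref{eq-exact} for monotone models. Our lower bound comes from two other choices of $D$: a parabola, and a dilation of $C$.
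\end{remark}

\section{Lower bounds}\label{sec-lower}

\subsection{An extremal property of Chernoff's distribution}

We begin with Brownian noise, where the bound holds with no limit taken.

\begin{theorem}\label{thm-brownian}
Let $C:\R\to\R$ be convex with $C(u)\to\infty$ as $|u|\to\infty$, and let $T=\argmax_u\{W(u)-C(u)\}$. Then
\[
\sd(T)\ \E\big[C'(T)^2\big]\ \ge\ \kappa,
\]
with equality if and only if $C$ is a quadratic polynomial.
\end{theorem}

If the expectation is infinite, the inequality is strict and $C$ is not quadratic. Otherwise the theorem follows from Theorem~\ref{thm-minkowski} and the next lemma. The lemma allows $C$ to take the value $+\infty$, because limits of lfdr curves may do so.

\begin{lemma}\label{lem-brownian}
Let $\xi=W$ and $C\in\cC$. Suppose that $T$ maximizes $W-C$, that $X$ is a subgradient of $C$ at $T$ with $\E X^2<\infty$, and that \eqref{eq-minkowski} holds. Then $\sd(T)\,\E X^2\ge\kappa$, with equality if and only if $C$ is a quadratic polynomial on all of $\R$.
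\end{lemma}

\begin{proof}
Write $\sigma^2=\E X^2$ and $V=\Var(Z)$. We use the identity
\[
\E\max_u\{W(u)-u^2\}=3V
\]
of \citet{groeneboom2011} and \citet{janson2013}; see also \citet[Theorem~3]{pimentel2014}.

\emph{Comparison with a parabola.} For $b>0$ and $s\in\R$, let $D(u)=(u-s)^2/b^3$. Then $\Phi(D)=3Vb$ by Brownian scaling, and $D^*(y)=sy+b^3y^2/4$. By \eqref{eq-minkowski}, $\E C^*(X)$ is finite and
\[
\Phi(C)-\E C^*(X)\ \ge\ 3Vb-b^3\sigma^2/4-s\,\E X .
\]
Since $s$ and $b$ are arbitrary, $\E X=0$ and $\sigma>0$. The choice $b=2\sqrt V/\sigma$ gives
\begin{equation}\label{eq-parabola}
\Phi(C)-\E C^*(X)\ \ge\ \kappa/\sigma .
\end{equation}

\emph{Comparison with a dilation.} If $C(u)\ge\eps|u|-K$, then comparing the objective at $T$ and at $0$ gives $\eps|T|/2\le K+C(0)+\sup_u\{W(u)-\eps|u|/2\}$. Thus $T$ has exponential tails. Since $C(T)+C^*(X)=TX$ and $\Phi(C)$ is finite, both $C(T)$ and $W(T)$ are integrable.

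For $\rho>0$, let $D(u)=\rho^2C(u/\rho^2)$, so that $D^*=\rho^2C^*$. By Brownian scaling,
\[
\Phi(D)=\E\sup_u\{\rho W(u)-\rho^2C(u)\}\ \ge\ \rho\,\E W(T)-\rho^2\,\E C(T).
\]
Substituting in \eqref{eq-minkowski} gives $(\rho-1)\,\E W(T)\le(\rho^2-1)\,\E[TX]$. Letting $\rho\to1$ from both sides shows that $\E W(T)=2\,\E[TX]$. Therefore
\begin{equation}\label{eq-dilation}
\Phi(C)-\E C^*(X)=\E W(T)-\E[TX]=\textnormal{Cov}(T,X)\le\sd(T)\,\sigma .
\end{equation}
Together, \eqref{eq-parabola} and \eqref{eq-dilation} prove the inequality.

\emph{Equality.} If $C(u)=(u-s)^2/b^3$ up to a constant, then $(T-s,X)$ is distributed as $(b^2Z,\,2Z/b)$, and equality holds.

Conversely, equality in \eqref{eq-dilation} forces $X=\beta(T-\E T)$ almost surely for some $\beta>0$. The interval $J=\{C<\infty\}$ is non-degenerate because $\sd(T)>0$. Moreover, $T$ charges every open subinterval of $J$. Indeed, adding to $W$ a tall tent function, supported in that subinterval and vanishing at $0$, moves all maximizers there with positive probability. By the Cameron--Martin theorem, this addition preserves null sets.

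It follows that $C'(u)=\beta(u-\E T)$ in the interior of $J$, so $C$ agrees on $J$ with a quadratic polynomial $D\le C$. Since $X=D'(T)$, we have $D^*(X)=C^*(X)$, and \eqref{eq-minkowski} gives $\Phi(D)\le\Phi(C)$. Hence $T$ almost surely maximizes $W-D$ as well. By the tent argument applied to $D$, the variable $T$ charges every open interval, so $J=\R$.
\end{proof}

\subsection{The uncertainty principle for the support line}

We can now state our main result.

\begin{theorem}\label{thm-main}
Fix $\ell\in(0,1)$. Consider any sequence of monotone models, with $\pi_0$ and $f_1$ allowed to depend on $m$, along which the SL procedure has $\Var(\tau)\to0$ and $\Var(Y)\to0$. Then
\[
\liminf_{m\to\infty}\ \frac m\ell\,\sd(\tau)\,\Var(Y)\ \ge\ \kappa=4\,\Var(Z)^{3/2}.
\]
The product converges to $\kappa$ in every fixed regular model. Along any sequence as above for which it converges to $\kappa$,
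\begin{equation}\label{eq-rigid}
\left(\frac{\tau-\E\tau}{\sd(\tau)},\ \frac{L-\pi_0\ell}{\sd(L)}\right)\ \dto\ \frac{(Z,Z)}{\sd(Z)} .
\end{equation}
\end{theorem}

The proof is in the Appendix. No rate or local shape is assumed, so both must be extracted by compactness. The rescaled curve may also become infinitely steep in the limit, where Theorem~\ref{thm-brownian} does not apply. We handle this by passing the finite-sample inequality \eqref{eq-minkowski} itself to the limit.

For a sense of scale, suppose that the realized lfdr has a standard deviation of $5\%$ of its target. To leading order, the cutoff must then have a standard deviation of at least $0.541/0.05^2\approx216$ hypotheses, whatever the shape of the alternative. At $1\%$ the figure is about $5{,}400$.

The theorem also turns the pointwise limits \eqref{eq-regular} into uniform lower bounds.

\begin{corollary}\label{cor}
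Fix $\ell\in(0,1)$, and run SL along any sequence of monotone models.
\begin{enumerate}[(i)]
\item We have $\liminf m^{1/3}\max\{\sd(\tau)/\ell,\ \sd(Y)\}\ge\kappa^{1/3}$.
\item Suppose that $\pi_0$ is fixed and that, for a fixed $b>0$, every model satisfies $\lfdr(t)-\lfdr(t')\ge b(t-t')$ for $0<t'<t\le\ell$. Then $\liminf m^{1/3}\,\sd(Y)\ge(4b/\pi_0)^{1/3}\,\sd(Z)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (ii) we have $\tau\le\ell$, and comparing two independent copies of $(\tau,L)$ gives $\sd(\tau)\le\sd(L)/b=\pi_0\ell\,\sd(Y)/b$. In both parts, Theorem~\ref{thm-main} therefore applies along any subsequence on which the left side is bounded, and it gives the stated constants.
\end{proof}

In a regular model the slope of the lfdr at $t_\ell$ is $\pi_0\ell^2|f'(t_\ell)|$. The bound in (ii) is thus exactly the value that \eqref{eq-regular} gives for a regular curve with slope $b$ at $t_\ell$.

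\subsection{Other exact procedures}

One might hope to escape the trade-off by changing the procedure. Consider any rule that rejects the $R$ smallest $p$-values for a data-dependent $R$, and define $\tau$, $L$ and $Y$ by \eqref{eq-def}. Call the rule \emph{exact} if, like SL, it satisfies \eqref{eq-exact} for every $\pi_0$ and every $f_1$, monotone or not.

\begin{proposition}\label{prop-all}
For every exact procedure, every $m$ and every two-groups model, the quantities $s=\sd(F(\tau))$ and $\sigma=\sd(Y)$ satisfy
\[
m\,s\,\sigma^2\ \ge\ \frac{3}{5\sqrt5}\,(1-\sigma-4s)_+^2 .
\]
\end{proposition}

The proof, in the Appendix, is a Cram\'er--Rao argument with the parabolic test function of \citet{hodges1956}. For SL in a regular model, $ms$ is asymptotic to $(m/\ell)\,\sd(\tau)$. Since $3/(5\sqrt5)\approx0.268$, no exact procedure with $s,\sigma\to0$ can reduce the limit $\kappa$ by more than a factor of $2.02$.

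\section{Examples with a prescribed realized lfdr}\label{sec-examples}

In a regular model, the Chernoff limit supplies approximate quantiles of $L$. Our last result shows that monotonicity alone says nothing about the limit law of $L$ beyond its mean.

\begin{theorem}\label{thm-any}
Fix $\pi_0,\ell\in(0,1)$, and run SL along a sequence of monotone models in which $f_1$ may depend on $m$.
\begin{enumerate}[(i)]
\item A distribution on $[0,1]$ is the limit law of $L$ along some such sequence if and only if its mean is $\pi_0\ell$.
\item Let $\nu$ be any distribution on $\R$ with mean zero, and let $a_m\to\infty$ with $a_m=o(\sqrt m)$. Then $a_mY\dto\nu$ along some such sequence.
\end{enumerate}
\end{theorem}

For example, $L$ can converge to a Bernoulli variable, so that the last discovery is either almost certainly real or almost certainly null. If $\pi_0\ell\le1/2$, it can instead be asymptotically uniform on $[0,2\pi_0\ell]$. Even at the usual rate $a_m=m^{1/3}$, its fluctuations can be Gaussian, skewed, or of infinite variance in the limit.

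The construction, given in the Appendix, uses step functions. The desired values of $L$ determine the heights of the steps, and the difficulty is to choose their widths so that the threshold lands on each step with the right probability. By Lemma~\ref{lem-concave}, these requirements are the first-order conditions of a concave maximization problem. The condition on the mean makes its objective invariant under translation, and a maximizer then exists.

\section{Discussion}\label{sec-discussion}

We have shown that two results of \citet{soloff2024} are best possible over sequences of monotone models. Their identity for the mean is the only restriction on the limit law of the realized lfdr. Their variance formulas, derived under smoothness, give the most favorable balance that a consistent support line can strike between a stable cutoff and a stable lfdr.

Several questions remain. The sharp constant is proved for SL only, and the best constant among all consistent exact procedures lies between $3/(5\sqrt5)$ and $\kappa$. Proposition~\ref{prop-all} does not cover procedures that only satisfy $\E L\le\pi_0\ell$. Theorem~\ref{thm-main} is asymptotic, because the dilation step uses Brownian scaling, and we do not know the smallest value of $U_m$ at a given $m$.

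\appendix
\section{Proofs}

\subsection{Basic properties of the maximizer}

\begin{proof}[Proof of Lemma~\ref{lem-basic}]
(i) We first show that $\E\sup_{|u|\le r}\xi(u)^4\le Kr^2$ for $r\ge1$, with $K$ universal. For $W$ this is Doob's inequality. For $\xi_m$, periodicity lets us replace $r$ by $r'=r\wedge(m/2)$, and symmetry lets us restrict to $u\ge0$. The process $\xi_m(u)/(1-u/m)$ is a martingale on $[0,m)$, and the binomial fourth moment gives $\E\xi_m(r')^4\le r'+3r'^2$. Doob's inequality again applies.

Put $r_j=2^jx/\eps^2$. If $S_\eps>x/\eps$, then $\sup_{|u|\le r_j}|\xi(u)|>2^{j-1}x/\eps$ for some $j\ge0$. By Markov's inequality this has probability at most $\sum_j16K4^{-j}x^{-2}$. Integrating the tail bounds the mean.

(ii) For $W$, the maximizer is almost surely unique \citep[Lemma~2.6]{kim1990}. Since $C$ is locally Lipschitz, the law of the iterated logarithm shows that any fixed point is almost surely not a maximizer.

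For $\xi_m$, the objective is $N-G$, where $G(u)=u+C(u)$ is convex and non-decreasing. Its smallest maximizer therefore lies in $\Pi$, and so has no atoms. For use in (iii), we check that almost surely no two points $u<u'$ of $\Pi$ tie. If they come from different $p$-values, a tie makes $G(u')-G(u)$ a positive integer. Given $u$, this leaves countably many values of $u'$, because $G$ is strictly increasing wherever it exceeds its infimum. If they come from the same $p$-value, a tie means $C(u+jm)=C(u)$ for some $j\ge1$. For each $j$ this equation has at most one solution, since $C$ is convex and not constant on an interval of length $m$.

(iii) By convexity, the convergence is locally uniform, and $C_j(u)\ge\eps|u|-K$ for some $\eps,K>0$ and all large $j$. By (i), the points $T(C_j)$ almost surely stay bounded. Upper semicontinuity shows that each limit point maximizes $\xi-C$ and that the maxima converge. For $\xi_m$, each limit point also lies in $\Pi$. The uniqueness shown in (ii) gives $T(C_j)\to T(C)$, and dominated convergence gives $\Phi(C_j)\to\Phi(C)$.
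\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The claim about regular models is \eqref{eq-product}. For the other claims, pass to a subsequence along which $U_m\to\gamma<\infty$. We show that $\gamma\ge\kappa$, and that if $\gamma=\kappa$ then \eqref{eq-rigid} holds along a further subsequence. This suffices.

\emph{Step 1: rescaling.} Put $s_m=(m/\ell)\,\sd(\tau)=o(m)$ and $\sigma_m=\sd(Y)\to0$. Here $\sigma_m>0$, because $\E Y=0$ and $\P\{Y=-1\}>0$. Define
\[
n=n_m=\min\big\{\sigma_m^{-2},\ \sqrt{m(1+s_m)}\big\}.
\]
Then $n\to\infty$, $n=o(m)$, $n\sigma_m^2\le1$ and $s_m/n\to\gamma$. If $\gamma>0$, then $n=\sigma_m^{-2}$ for large $m$. Let $u_m$ be a median of $T(A_m)$, and set
\[
W_m(v)=\frac{\xi_m(u_m+nv)-\xi_m(u_m)}{\sqrt n},\qquad
B_m(v)=\frac{A_m(u_m+nv)-A_m(u_m)}{\sqrt n}.
\]
The point $T_m=(T(A_m)-u_m)/n$ maximizes $W_m-B_m$. By \eqref{eq-dictionary}, the slope $X_m=B_m'(T_m)$ equals $\sqrt n\,Y$, so $\E X_m^2\le1$.

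Write $\Phi_m(D)=\E\sup(W_m-D)$. Apply Theorem~\ref{thm-minkowski} to the functions $\sqrt nB_m(\cdot/n)$ and $\sqrt nD(\cdot/n)$. By stationarity of the increments, this gives
\begin{equation}\label{eq-scaled}
\Phi_m(D)+\E B_m^*(X_m)\le\Phi_m(B_m)+\E D^*(X_m)\qquad\text{for all }D\in\cC .
\end{equation}

\emph{Step 2: compactness.} The events $\{T_m>0\}$ and $\{T_m<0\}$ each have probability $1/2$. Since $\E X_m^2\le1$, all subgradients of $B_m$ at $0$ lie in $[-\sqrt2,\sqrt2]$. Consequently
\[
B_m(v)\ge-\sqrt2\,|v|,\qquad|B_m(T_m)|\le(\sqrt2+|X_m|)\,|T_m| .
\]
By \eqref{eq-dictionary}, the variable $\Theta_m=T_m+n^{-1/2}B_m(T_m)$ differs from $m\tau/(\ell n)$ by a constant. It has median $0$ and standard deviation $s_m/n\to\gamma$, so it is bounded in $L^2$. The last display gives $\Theta_m=T_m(1+o_P(1))$. Hence $T_m$ is tight and $\Theta_m-T_m\to0$ in probability.

On a window of length $O(n)=o(m)$, the set $\Pi$ is within $O(n/m)$ in total variation of a unit-rate Poisson process. This follows from the bound $d_{\rm TV}(\textnormal{Bin}(m,q),\textnormal{Poi}(mq))\le q$ of \citet{barbour1984}, since in both processes the points are uniform given their number. Donsker's theorem then gives $W_m\dto W$ on compact intervals. Passing to a subsequence and using Skorokhod's representation, we may assume that
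\[
(W_m,T_m,\Theta_m,X_m)\to(W,T,T,X)\quad\text{almost surely},
\]
locally uniformly in the first coordinate. Then $\E\Theta_m\to\E T$, and Fatou's lemma gives
\begin{equation}\label{eq-fatou}
\sd(T)\le\gamma,\qquad\E X^2\le1 .
\end{equation}

Along a further subsequence, $B_m$ epi-converges to a lower semicontinuous convex function $C$ \citep[Theorems~7.6 and~7.17]{rockafellar1998}. This means that $\liminf B_m(v_m)\ge C(v)$ whenever $v_m\to v$, and that every $v$ has a \emph{recovery sequence} $v_m\to v$ with $B_m(v_m)\to C(v)$. In particular, $C(0)=0$ and $C(v)\ge-\sqrt2|v|$.

\emph{Step 3: the limiting problem.} For any $v$, with recovery sequence $v_m$, we have $W_m(v_m)-B_m(v_m)\le W_m(T_m)-B_m(T_m)$. Therefore
\begin{align*}
W(v)-C(v)&\le\liminf\{W_m(T_m)-B_m(T_m)\}\\
&\le\limsup\{W_m(T_m)-B_m(T_m)\}\le W(T)-C(T).
\end{align*}
So $T$ maximizes $W-C$. Taking $v=T$ shows that the maxima converge and that $B_m(T_m)\to C(T)<\infty$. Passing to the limit in $B_m(v_m)\ge B_m(T_m)+X_m(v_m-T_m)$ shows that $X$ is a subgradient of $C$ at $T$. Hence
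\[
0\le B_m^*(X_m)=T_mX_m-B_m(T_m)\to C^*(X).
\]

If $C$ did not tend to infinity in both directions, convexity would give $C\le0$ on a half-line, and $W-C$ would be unbounded. Thus $C\in\cC$. Choose $r$ with $C(\pm r)>1$. For large $m$ we have $B_m(\pm r)\ge1$, and so $B_m(v)\ge|v|/r-K$ for a constant $K$. Lemma~\ref{lem-basic}(i) with $\eps=1/(r\sqrt n)$ now shows that the nonnegative variables $\sup(W_m-B_m)$ are uniformly integrable. Hence $\Phi_m(B_m)\to\Phi(C)$, where $\Phi$ refers to Brownian noise.

Let $D\in\cC$ be infinite outside a bounded interval. Then $D^*$ is Lipschitz, so $\E D^*(X_m)\to\E D^*(X)$. Also $-D(0)\le\sup(W_m-D)\to\sup(W-D)$. Applying Fatou's lemma to the left side of \eqref{eq-scaled} proves \eqref{eq-minkowski} for this $D$. For general $D\in\cC$, let $D_j$ equal $D$ on $[-j,j]$ and $+\infty$ elsewhere. Then $D_j^*\le D^*$ and $\Phi(D_j)\uparrow\Phi(D)$, so \eqref{eq-minkowski} holds for $D$ too.

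\emph{Step 4: conclusion.} Lemma~\ref{lem-brownian} and \eqref{eq-fatou} give $\kappa\le\sd(T)\,\E X^2\le\gamma$. If $\gamma=\kappa$, then $\sd(T)=\gamma$, $\E X^2=1$, and $C$ is quadratic. So $X=(T-\E T)/\gamma$, and this variable is distributed as $Z/\sd(Z)$. For large $m$, the pair in \eqref{eq-rigid} is $\big((\Theta_m-\E\Theta_m)/\sd(\Theta_m),\,X_m\big)$, which converges to $(X,X)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-all}]
Every density $g$ on $[0,1]$ that is bounded away from zero is the mixture density of some two-groups model. Exactness therefore gives $\E_g[1\{R>0\}/g(\tau)]=\ell$. Take $g=f(1+\eps\phi)$, where $\phi$ is bounded, $\int\phi f=0$ and $|\eps|$ is small. In terms of expectations under $f$,
\[
\E\left[\frac{1+Y}{1+\eps\phi(\tau)}\prod_{i=1}^m\big(1+\eps\phi(p_i)\big)\right]=1 .
\]
Since $Y$ is bounded, we may differentiate at $\eps=0$. With the Cauchy--Schwarz inequality, this gives
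\begin{equation}\label{eq-cr}
\E[(1+Y)\phi(\tau)]=\E\Big[Y\sum_{i=1}^m\phi(p_i)\Big]\le\sigma\Big(m\int\phi^2f\Big)^{1/2}.
\end{equation}

We have $s>0$, since a constant threshold would equal $0$ and violate exactness. Put $h=\sqrt5\,s$ and
\[
\psi(t)=\Big(1-\frac{(F(t)-\E F(\tau))^2}{h^2}\Big)_+,\qquad\phi=\psi-\int\psi f .
\]
Then $\E\psi(\tau)\ge4/5$, $\int\psi f\le4h/3$ and $\int\phi^2f\le\int\psi^2f\le16h/15$. Also $\E[Y\psi(\tau)]\ge-\sigma/2$, because $\E Y=0$ and $0\le\psi\le1$. Thus \eqref{eq-cr} gives
\[
\frac45\,(1-\sigma-4s)\ \le\ \frac45-\frac\sigma2-\frac{4\sqrt5\,s}{3}\ \le\ \sigma\Big(\frac{16\sqrt5\,ms}{15}\Big)^{1/2}.
\]
Taking positive parts and squaring proves the claim.
\end{proof}

\subsection{Construction of the examples}

\begin{proof}[Proof of Theorem~\ref{thm-any}]
Write $\alpha=\pi_0\ell$. Necessity in (i) follows from \eqref{eq-exact}, since $0\le L\le1$. For sufficiency we treat both parts together. In (i), take $a_m=1$ and let $\nu$ be the desired limit law of $Y$.

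It is enough to consider a mean-zero $\nu$ with finitely many atoms $z_0<\dots<z_k$, none equal to zero, and in case (i) all in $(-1,1/\alpha-1)$. Indeed, any target is a weak limit of such laws: take conditional expectations on a finite partition, shrink toward zero, and add a small symmetric two-point variable. A diagonal argument then gives the general case. Write $a=a_m$ and $y_i=z_i/a$. For large $m$ we have $a\ge1$ and $-1<y_0<0<y_k<1/\alpha-1$. Constants below may depend on $\nu$ but not on $m$.

\emph{Step 1: choosing the knots.} Use $\xi=\xi_m$ and the polygons \eqref{eq-polygon}. Let $w_i=\nu([z_i,\infty))\in(0,1)$ for $1\le i\le k$. The mean-zero condition reads $y_0=-\sum_i\Delta_iw_i$. Hence
\[
\Psi(t)\coloneqq\varphi(t)-\sum_i\Delta_iw_it_i=\E\sup_u\{\xi_m(u)-G_t(u)\},
\]
where
\[
G_t(u)=\sum_i\Delta_i\big\{(u-t_i)_+-w_i(u-t_i)\big\}.
\]
By Lemma~\ref{lem-concave}, $\Psi$ is unchanged when all knots are shifted equally, so we fix $t_1=0$. For some constant $c\in(0,1]$,
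\[
G_t(u)\ \ge\ \frac{2c}a\sum_i|u-t_i|\ \ge\ \frac ca\big(|u|+\|t\|_\infty\big).
\]
Lemma~\ref{lem-basic}(i) gives $\Psi(t)\le K_0a/c-(c/a)\|t\|_\infty$, while $\Psi(0)\ge0$. So $\Psi$ has a global maximizer $t$ with $t_1=0$ and $\|t\|_\infty=O(a^2)$.

Let $T=T(P_t)$. By Lemma~\ref{lem-concave}, the first-order conditions are $\P\{T>t_i\}=w_i$ for all $i$. The $w_i$ are strictly decreasing, so $0=t_1<\dots<t_k$, and $aP_t'(T)$ has law exactly $\nu$. Comparing the objective at $T$ and at $0$ gives
\[
\frac ca|T|\ \le\ G_t(T)\ \le\ \xi_m(T)+G_t(0)\ \le\ \frac c{2a}|T|+S_{c/(2a)}+O(a).
\]
Therefore $\E|T|=O(a^2)=o(m)$.

\emph{Step 2: building the model.} Fix $\delta>0$ with $\alpha+\delta<\pi_0<1-2\delta$. For $\theta\in[\delta,1-\delta]$, define on $[0,1]$
\[
\lambda_\theta(x)=
\begin{cases}
\alpha\{1+P_t'(m(x-\theta))\},&x\le\theta+\delta,\\
1,&x>\theta+\delta,
\end{cases}
\]
using left derivatives at the knots. This is a non-decreasing step function with values in $(0,1]$, and it is less than $\alpha$ for $x<\theta$. Its integral is continuous in $\theta$, at least $1-2\delta$ at $\theta=\delta$, and at most $\alpha+\delta$ at $\theta=1-\delta$. Choose $\theta$ so that the integral equals $\pi_0$.

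Put $Q(x)=\pi_0^{-1}\int_0^x\lambda_\theta$ and $F=Q^{-1}$. Then $F$ is a cdf on $[0,1]$ with non-increasing density $f=\pi_0/(\lambda_\theta\circ F)\ge\pi_0$. So $f_1=(f-\pi_0)/(1-\pi_0)$ defines a monotone model.

In this model, $A_m'(u)=P_t'(u-m\theta)$ on the window $|u-m\theta|<m\delta$. To the right of the window the slope of $A_m$ is at least that of $P_t(\cdot-m\theta)$, and to the left it is at most that slope. Up to an additive constant, $A_m$ therefore dominates $P_t(\cdot-m\theta)$, with equality on the window. Whenever $T(P_t(\cdot-m\theta))$ lies in the window, it equals $T(A_m)$. By stationarity, this fails with probability $\P\{|T|\ge m\delta\}=O(a^2/m)$. By \eqref{eq-dictionary}, the law of $aY$ is within $O(a^2/m)=o(1)$ of $\nu$ in total variation.
\end{proof}

\end{document}
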